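# A Short Proof of the Contraction Estimate for the Advanced Step Real Time Iteration

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short, self-contained proof of the contraction estimate of Nurkanović, Zanelli, Albrecht and Diehl for the Advanced Step Real Time Iteration (AS-RTI), with unchanged constants. As in their work, we assume a fixed active set, the ω and κ conditions, Lipschitz continuous solutions, a good initial point and small parameter changes. The proof uses only the classical bound for one Newton-type step and one identity for a scalar quadratic. The original statement omits a bound on the distance from the current to the predicted parameter, on which its proof relies. We make this bound explicit and show by an example that the estimate can fail without it.**

## I. Introduction

Nonlinear Model Predictive Control (NMPC) computes feedback from an optimization problem whose parameter, the system state, changes at every sampling time. Real-time algorithms follow the moving solution with a limited number of Newton-type steps. The Real Time Iteration (RTI) [2] takes one step per sample, whereas the Advanced Step Controller [10] solves a problem for a predicted state in advance. The AS-RTI of Nurkanović, Zanelli, Albrecht and Diehl [5] takes a few steps for the predicted state and then one for the measured state.

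The main result on this scheme, [5, Theorem 6], bounds the error of each output in terms of the previous error. Its proof rests on four auxiliary statements: a predictor-corrector estimate quoted from [8], [9], a boundedness corollary whose proof is omitted, a fixed-parameter corollary, and a lemma on the inner iterations.

The simplest analysis known to us is that of Frey, Nurkanović and Diehl [4], who present it as a simplification of [5] and its follow-up [6]. They observe that the error bounds derive from local Newton convergence and Lipschitz continuity of the solution, and we use the same two facts. They still work through the quoted predictor-corrector estimate. They also bound the two phases of the algorithm separately, and assume at each sample that the inner iterations start in the region of convergence.

### A. Contributions and Outline

We prove the estimate of [5] from first principles. The earlier proofs expand the error bound into a polynomial in the old error and the parameter change before using it. We keep it unexpanded, as a single increasing function $g$ of a single distance, until the end. Every step of the algorithm then obeys the same inequality, and one identity for $g$ yields both the constants and the boundedness of the errors. The bound for one step is classical [1], [7]. The use of scalar majorants goes back to Kantorovich, see e.g. [3] for the local theory. Our contributions are the shorter derivation and a correction to one hypothesis of [5].

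Sections II and III describe the problem and the algorithm. Section IV contains the whole proof. Section V, which the proof does not use, shows that the hypotheses printed in [5] are insufficient.

## II. Parametric Equations and Newton-type Steps

For a fixed active set, the optimality conditions of an NMPC problem with initial state $\xi$ have the form

$$
F(z,\xi)=\hat F(z)+C\xi=0. \tag{1}
$$

Here $z$ is the primal-dual vector, $C$ is a constant matrix, and $\hat F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with Jacobian $J$. We write $\bar z(\xi)$ for the solution to be tracked. A *step from $z$ with parameter $\xi$* is

$$
z^+=z-M^{-1}F(z,\xi), \tag{2}
$$

where the invertible matrix $M$ may change from step to step. Vector norms are arbitrary but fixed, and matrix norms are the induced ones.

## III. The Advanced Step Real Time Iteration

Let $z^k$ be the output for the parameter $\xi^k$, and let $\tilde\xi^{k+1}$ be a prediction of $\xi^{k+1}$. For an integer $j\ge0$, the scheme analyzed in [5, Theorem 6] takes $j+2$ steps of the form (2).

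*Preparation Phase:* One step from $z^k$ with parameter $\tilde\xi^{k+1}$ gives $\tilde z^{k+1,0}$. Then $j$ *inner iterations* with the same parameter give $\tilde z^{k+1,1},\dots,\tilde z^{k+1,j}$.

*Feedback Phase:* One step from $\tilde z^{k+1,j}$ with parameter $\xi^{k+1}$ gives $z^{k+1}$.

We denote the errors and the two parameter changes by

$$
e^k:=z^k-\bar z(\xi^k),\qquad \tilde e^{k+1,i}:=\tilde z^{k+1,i}-\bar z(\tilde\xi^{k+1}),
$$

$$
p_k:=\|\tilde\xi^{k+1}-\xi^k\|,\qquad d_k:=\|\xi^{k+1}-\tilde\xi^{k+1}\|.
$$

## IV. Contraction Estimate

We first collect the hypotheses, with the constants of [5].

**Assumption 1:** (ω and κ conditions) There are $0\le\omega<\infty$ and $0\le\kappa<1$ such that the starting point $z$ and the matrix $M$ of every step satisfy

1) $\|M^{-1}(J(z)-J(y))\|\le\omega\|z-y\|$ for all $y$,
2) $\|M^{-1}(J(z)-M)\|\le\kappa$.

**Assumption 2:** (Lipschitz continuity) There is $\sigma\ge0$ with $\|\bar z(\xi)-\bar z(\xi')\|\le\sigma\|\xi-\xi'\|$ for any two consecutive members $\xi,\xi'$ of the sequence $\xi^0,\tilde\xi^1,\xi^1,\tilde\xi^2,\dots$

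**Assumption 3:** (Initialization) We have $\|e^0\|\le r_z$ for some $r_z$ with $\kappa+\frac\omega2r_z<1$.

Set $c_1:=\omega\sigma$, $c_2:=\omega/2$, $c_3:=\kappa\sigma$ and $c_4:=\omega\sigma^2/2$. The radius $r_\xi$ of [5, Eq. (16)] is the nonnegative solution $s$ of

$$
c_4s^2+(c_3+c_1r_z)s=(1-\kappa-c_2r_z)r_z. \tag{3}
$$

If the left side vanishes identically, we put $r_\xi:=\infty$.

**Assumption 4:** (Parameter changes) For all $k\ge0$, we have $d_k\le r_\xi$ and $p_k\le r_\xi$.

*Remark 1:* Only $d_k\le r_\xi$ is printed in [5, Assumption 4]. However, the proof there invokes [5, Corollary 3] to show that the inner iterations contract. Applied to the change from $\xi^k$ to $\tilde\xi^{k+1}$, that corollary requires $p_k\le r_\xi$. Section V shows that this condition cannot be dropped.

Our only tool is the nondecreasing function

$$
g(t):=\Big(\kappa+\frac\omega2t\Big)t,\qquad t\ge0.
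$$

Expanding the square gives the identity

$$
g(t+\sigma s)=(\kappa+c_1s+c_2t)\,t+(c_3+c_4s)\,s. \tag{4}
$$

The following lemma and its proof are standard, cf. [1] and [7, Theorem 8.7].

**Lemma 1:** Under Assumption 1, every step (2) satisfies $\|z^+-\bar z(\xi)\|\le g(\|z-\bar z(\xi)\|)$.

*Proof.* Let $v:=z-\bar z(\xi)$. Since $F(z,\xi)=\int_0^1J(z-\tau v)v\,d\tau$, we have

$$
z^+-\bar z(\xi)=M^{-1}\big(M-J(z)\big)v+\int_0^1M^{-1}\big(J(z)-J(z-\tau v)\big)v\,d\tau.
$$

The two terms have norm at most $\kappa\|v\|$ and $\frac\omega2\|v\|^2$, respectively. ■

**Theorem 2:** Let Assumptions 1 and 2 hold and let $j\ge0$. Define $\tilde\alpha_{k+1,0}:=\kappa+c_2\|\tilde e^{k+1,0}\|$ and

$$
\begin{aligned}
\hat\beta_k&:=\kappa+c_1d_k+c_2(\tilde\alpha_{k+1,0})^j\|\tilde e^{k+1,0}\|, &\qquad \delta_k&:=c_3+c_4d_k,\\
\beta_k&:=\hat\beta_k\,(\kappa+c_1p_k+c_2\|e^k\|), & \gamma_k&:=\hat\beta_k\,(c_3+c_4p_k).
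\end{aligned}
$$

(a) Whenever $\tilde\alpha_{k+1,0}\le1$, we have

$$
\|e^{k+1}\|\le(\tilde\alpha_{k+1,0})^j\big[\beta_k\|e^k\|+\gamma_kp_k\big]+\delta_kd_k. \tag{5}
$$

(b) If Assumptions 3 and 4 also hold, then $\|e^k\|\le r_z$ and $\tilde\alpha_{k+1,0}<1$ for all $k\ge0$. Hence (5) holds for all $k\ge0$.

*Proof.* Write $t_i:=\|\tilde e^{k+1,i}\|$ and $\alpha:=\tilde\alpha_{k+1,0}$. A parameter change of size $s$ moves the solution by at most $\sigma s$. Lemma 1 and the triangle inequality therefore give

$$
t_0\le g(\|e^k\|+\sigma p_k),\qquad t_{i+1}\le g(t_i),\qquad \|e^{k+1}\|\le g(t_j+\sigma d_k). \tag{6}
$$

(a) On $[0,t_0]$ we have $g(t)\le\alpha t\le t$, so $t_j\le\alpha^jt_0$ by induction. Using (6) and (4) alternately, we get

$$
\begin{aligned}
\|e^{k+1}\|&\le g(\alpha^jt_0+\sigma d_k)=\alpha^j\hat\beta_k\,t_0+\delta_kd_k\\
&\le\alpha^j\hat\beta_k\,g(\|e^k\|+\sigma p_k)+\delta_kd_k=\alpha^j\big[\beta_k\|e^k\|+\gamma_kp_k\big]+\delta_kd_k.
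\end{aligned}
$$

(b) By (4) and (3), $g(r_z+\sigma s)\le r_z$ for $0\le s\le r_\xi$. Each inequality in (6) thus passes the bound $r_z$ from one error to the next. Since $\|e^0\|\le r_z$, all errors are at most $r_z$, and $\alpha\le\kappa+c_2r_z<1$. ■

Inequality (5) and its constants are exactly (20)–(24) of [5]. Part (a) also shows that the explicit bound on $p_k$ loses nothing against the original argument. That argument passes through the claim $\tilde\alpha_{k+1,0}<1$, and (a) applies whenever this claim is true, for whatever reason.

The auxiliary statements of [5] are no longer needed separately. The predictor-corrector estimate, [5, Theorem 2] and [4, Theorem 6], is the first inequality of (6) after expansion. The boundedness corollary reduces to the observation that (3) means $g(r_z+\sigma s)=r_z$. The comparison of successive contraction rates in [5, Lemma 5] is replaced by one fixed slope on $[0,t_0]$.

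*Remark 2:* For $j\le1$, the bound $t_j\le\alpha^jt_0$ holds for every $\alpha$, because $g(t_0)=\alpha t_0$. In this case (5) needs only Assumptions 1 and 2.

## V. A Counterexample

The next example satisfies all hypotheses printed in [5]. In addition, the true parameter changes by at most $r_\xi$ per sample, so this condition cannot replace the bound on $p_k$ either. We perturb a Newton two-cycle on the boundary of the convergence region. Such cycles are the usual device for showing that a convergence radius is optimal, cf. [3].

**Proposition 3:** There is a scalar problem (1) and a run of the AS-RTI with exact Jacobians and $j=10$ such that Assumptions 1–3 hold, $d_k\le r_\xi$ and $|\xi^{k+1}-\xi^k|\le r_\xi$ for all $k$, and (5) fails at $k=2$.

*Proof.* Let

$$
J(z):=\max\Big\{1-\frac{|z|}3,\ \frac1{1+|z|}\Big\},\qquad \hat F(z):=\int_0^zJ(y)\,dy,\qquad F(z,\xi):=\hat F(z)-\xi.
$$

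The first branch is active for $|z|\le2$, so $\hat F(z)=z-z^2/6$ on $[0,2]$.

*Constants.* Exact Jacobians give $\kappa=0$. On $[0,\infty)$ the function $J$ is convex and decreasing, so its steepest secant through a point $z>0$ is the one through $0$. For $y\ge0$ with $y\ne z$, this gives

$$
\frac{|J(z)-J(y)|}{|z-y|}\le\frac{1-J(z)}z\le J(z),
$$

with equality throughout if $y=0$ and $z\ge2$. As $J$ is even and continuous, Assumption 1 holds with $\omega=1$. This is the least possible value for the run below, which has iterates beyond $2$.

For small $\varepsilon>0$, take $r_z:=2-2\varepsilon$ and $\sigma:=1+\varepsilon$. On $[0,2\varepsilon]$ the solution $\bar z(\xi)=3-\sqrt{9-6\xi}$ has derivative at most $1+\frac23\varepsilon+O(\varepsilon^2)\le\sigma$. Equation (3) gives $r_\xi=(\sqrt{2r_z}-r_z)/\sigma$, so $r_\xi\le\varepsilon$ and $r_\xi=\varepsilon+O(\varepsilon^2)$.

*The run.* Let all predictions be $0$, and choose

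$$
\xi^0:=2r_\xi,\qquad \xi^1:=r_\xi,\qquad \xi^k:=0\ \ (k\ge2),\qquad z^0:=\bar z(\xi^0)+r_z=2+O(\varepsilon^2).
$$

All hypotheses of the proposition hold, while $p_0=2r_\xi$.

A step with parameter $0$ maps $\pm t$ to $\mp h(t)$, where $h(t):=\hat F(t)/J(t)-t$. The function $h$ is Lipschitz near $2$, and $h(2)=2$. For $t\ge2$ it equals $(1+t)\hat F(t)-t$, which has derivative $\hat F(t)$. Hence

$$
h(2+\eta)=2+\tfrac43\eta+O(\eta^2)\qquad\text{as }\eta\downarrow0. \tag{7}
$$

The first eleven steps end at $y=-2+O(\varepsilon^2)$, and the feedback step gives

$$
z^1=h(|y|)+r_\xi/J(y)=2+3\varepsilon+O(\varepsilon^2).
$$

All later steps have parameter $0$. By (7), $z^2=2+\eta$, where $\eta>0$ and $\eta\to0$ as $\varepsilon\to0$.

*Failure of (5).* At $k=2$ we have $p_2=d_2=0$ and $\alpha:=\tilde\alpha_{3,0}=h(2+\eta)/2=1+\frac23\eta+O(\eta^2)$. Moreover, $\hat\beta_2=\alpha^{11}$. The right side of (5) is therefore

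$$
\tfrac12\alpha^{21}(2+\eta)^2=2+30\eta+O(\eta^2).
$$

By (7), the left side is $2+(4/3)^{12}\eta+O(\eta^2)$. Since $(4/3)^{12}>31$, inequality (5) fails for small $\varepsilon$. ■

*Remark 3:* The example arises from an optimal control problem. Take horizon one, dynamics $x_1=0$, initial condition $x_0=\xi$ and cost $\Phi(u_0)-x_0u_0$, where $\Phi'=\hat F$. This model predicts $\tilde\xi^{k+1}=0$. The optimality conditions are

$$
\hat F(u_0)=x_0,\qquad x_0=\xi,\qquad \lambda_0=-u_0,\qquad x_1=\lambda_1=0.
$$

A Newton step satisfies the linear equations exactly and updates $u_0$ as above. If the initial point also satisfies them, then the errors and constants in the maximum norm are those of the scalar example.

## VI. Conclusions and Outlook

The contraction estimate of [5] follows from the bound for one Newton-type step and the identity (4). Under Assumptions 1–3 it holds at every sample if both parameter changes are at most $r_\xi$, and it can fail if the bound on the first change is removed.

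Like [5], we have treated a fixed active set. The proof of Theorem 2 uses the steps only through Lemma 1. It therefore carries over to methods with active set changes whenever they satisfy the same one-step bound.

## References

[1] H. G. Bock. *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*. Bonner Mathematische Schriften 183, Universität Bonn, 1987.

[2] M. Diehl, H. G. Bock, J. P. Schlöder, R. Findeisen, Z. Nagy, and F. Allgöwer. Real-time optimization and nonlinear model predictive control of processes governed by differential-algebraic equations. *Journal of Process Control*, 12(4):577–585, 2002.

[3] O. P. Ferreira. Local convergence of Newton's method under majorant condition. arXiv:1002.4534, 2010.

[4] J. Frey, A. Nurkanović, and M. Diehl. Advanced-step real-time iterations with four levels – new error bounds and fast implementation in acados. *IEEE Control Systems Letters*, 2024. arXiv:2403.07101.

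[5] A. Nurkanović, A. Zanelli, S. Albrecht, and M. Diehl. The Advanced Step Real Time Iteration for NMPC. In *Proceedings of the IEEE Conference on Decision and Control (CDC)*, 2019.

[6] A. Nurkanović, A. Zanelli, G. Frison, S. Albrecht, and M. Diehl. Contraction properties of the advanced step real-time iteration. In *Proceedings of the IFAC World Congress*, 2020.

[7] J. B. Rawlings, D. Q. Mayne, and M. Diehl. *Model Predictive Control: Theory, Computation, and Design*. Nob Hill, 2nd edition, 2017.

[8] Q. Tran-Dinh, C. Savorgnan, and M. Diehl. Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization. *SIAM Journal on Optimization*, 22(4):1258–1284, 2012.

[9] A. Zanelli, R. Quirynen, J. Jerez, and M. Diehl. A homotopy-based nonlinear interior-point method for NMPC. In *Proceedings of the IFAC World Congress*, 2017.

[10] V. M. Zavala and L. T. Biegler. The advanced step NMPC controller: Optimality, stability and robustness. *Automatica*, 45:86–93, 2009.
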